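# How Far Distance-based Generalisations of Lists Must Over-generalise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is a distance-based generalisation of two lists if it covers every list lying between them. Such a pattern may also cover lists far from both. We determine how far this can be avoided for the insertion–deletion distance, an alphabet of at least two symbols, and the two pattern languages of Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana. For lists of length at most $n$ at a fixed distance $\delta$, we study the worst-case number of variables in the best pattern. Up to constants, this is also the distance from the examples to the farthest covered list. For a single pattern it is $\Theta(n^{1/2})$ when $\delta\in\{2,3\}$ and $\Theta(n^{3/5})$ when $\delta\in\{4,5\}$. For large $\delta$, and $n$ large in terms of $\delta$, it is $n^{1-(1+o(1))\log\log\delta/\log\delta}$. For disjunctions of $n^b$ patterns, the same formula holds for the variables per pattern with $\delta$ replaced by $\delta/(b+1)$, provided this ratio is large. For a bound independent of $n$, disjunctions of order $n^{\lfloor\delta/2\rfloor}$ patterns are necessary and sufficient. The lower bounds are unconditional and apply to every distance-based operator in these languages.

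**Keywords:** Distance-based methods, inductive operators, edit distance, list patterns, lower bounds

## 1 Introduction

A distance and a pattern can disagree in two ways. The pattern may exclude objects that are close to the examples, or it may include objects that are remote from them. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [5] illustrate both defects for lists. To address the first, they require a generalisation to cover all the elements between the examples, and call it *distance-based*. To address the second, they use patterns whose variables stand for at most one symbol, and they look for patterns of minimal cost. They construct distance-based operators for a language $\mathcal L_0$ of single patterns and for a language $\mathcal L_1$ of disjunctions.

It is natural to ask whether a better operator could remove both defects at once. Two lists at distance $\delta$ are always covered by a pattern with $\delta$ variables, which can be read off an optimal alignment. One might hope that covering the intermediate lists as well costs only some function of $\delta$.

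The lists $(01)^m$ and $(01)^{m+1}$ show the difficulty. They are at distance 2, and doubling any one symbol of the first gives a list between them. A distance-based pattern must therefore accept a doubled symbol anywhere. It does not need a variable at every position, because erasing variables shifts the rest of the pattern. Still, about $\sqrt m$ variables turn out to be necessary. At larger distances the doubled symbols can form clusters at many scales, and almost linearly many variables are needed.

In this paper, we prove lower bounds of this kind, together with upper bounds valid for all pairs of lists. They match up to constant factors for single patterns and $2\le\delta\le5$. For large $\delta$, they determine asymptotically how far the exponent of $n$ is from 1. They also show that polynomially many disjuncts help little when $\delta$ is large compared with the degree of the polynomial.

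The closest earlier work is [5] and the thesis [4]. Funes et al. [6] analyse how list operators agree with the edit distance in hierarchical clustering. We know of no earlier lower bound on the necessary over-generalisation that grows with the length of the lists at a fixed distance. Two ideas come from other areas. The first is that disagreeing alignments of low cost force periodicity, which is used in algorithms for bounded edit distance [2, 3]. Proposition 8 is a variant of that argument. The second is that of a set containing a translate of every $j$-element set, studied by Alon, Bukh and Sudakov [1]. Our problem differs because the points may also drift apart, by an amount that depends on the host set. We use an elementary set of their kind in Proposition 7, and Proposition 3 adapts their counting bound to allow drift.

The rest of the paper has three parts. Section 2 gives the setting and the main theorem. Section 3 proves the lower bound and then the upper bound. Section 4 draws conclusions and lists open questions.

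## 2 Framework

### 2.1 Distance-based patterns

Let $\Sigma$ be an alphabet containing the symbols $0$ and $1$, and let $\lambda$ be the empty list. The distance $d(x,y)$ is the least number of insertions and deletions that turn $x$ into $y$. The set of lists *between* $x$ and $y$ is
$$I(x,y)=\{z\in\Sigma^*: d(x,z)+d(z,y)=d(x,y)\}.$$

A pattern in $\mathcal L_0$ is a list of *ground symbols* from $\Sigma$ and *variables*. All variables are distinct, so we write each of them as $V$. The set $Set(p)$ of lists *covered* by $p$ is obtained by independently erasing each variable or replacing it by one symbol. A pattern in $\mathcal L_1$ is a sum $p_1+\dots+p_M$ of patterns in $\mathcal L_0$, and it covers the union of their sets.

**Definition 1. (Distance-based pattern [5])** *A pattern $p$ is a distance-based (db) pattern of $\{x,y\}$ if $I(x,y)\subseteq Set(p)$. A nerve of a finite set $E$ of lists is a connected graph on $E$. A pattern is db with respect to a nerve if it covers $E$ and is db for every edge.*

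### 2.2 Width

**Definition 2. (Width)** *The width $wd(p)$ is the largest number of variables in a summand of $p$. We denote by $W(n,\delta,M)$ the least $w$ such that any two lists of length at most $n$, at distance at most $\delta$, have a db pattern with at most $M$ summands and width at most $w$.*

The case $M=1$ is the language $\mathcal L_0$. Although width is syntactic, it measures over-generalisation in the metric. Summands that cover no element of $I(x,y)$ can always be discarded.

**Proposition 1.** *Let $d(x,y)\le\delta$, and let every summand of $p$ cover some element of $I(x,y)$. Then*
$$\tfrac12\,wd(p)-\delta\ \le\ \max_{z\in Set(p)}\min\{d(z,x),d(z,y)\}\ \le\ 2\,wd(p)+\delta .$$

*Proof.* A summand with $v$ variables covers two lists whose lengths differ by $v$. One of them is at distance at least $v/2$ from $x$, and hence at least $v/2-\delta$ from $y$. Conversely, each list covered by the summand is within $v$ of its sequence of ground symbols. It is therefore within $2v$ of an element of $I(x,y)$. ∎

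We can now state the main result. Logarithms without a base are natural. Constants implied by $O$, $\Omega$ and $\Theta$ may depend on fixed parameters such as $\delta$, but not on $n$, $M$ or $\Sigma$.

**Theorem 1.**

1. *$W(n,\delta,1)=\Theta(n^{1/2})$ for $\delta\in\{2,3\}$, and $W(n,\delta,1)=\Theta(n^{3/5})$ for $\delta\in\{4,5\}$.*
2. *For every $\varepsilon>0$ there is $\tau_0$ with the following property. If $\delta$ and $b\ge0$ are integers with $\tau=\delta/(b+1)\ge\tau_0$, then for all sufficiently large $n$,*
$$n^{\,1-(1+\varepsilon)\frac{\log\log\tau}{\log\tau}}\ \le\ W(n,\delta,n^b)\ \le\ n^{\,1-(1-\varepsilon)\frac{\log\log\tau}{\log\tau}} .$$
3. *Fix $\delta\ge2$ and let $t=\lfloor\delta/2\rfloor$. Then $W(n,\delta,n^t)=O(1)$. Conversely, $W(n,\delta,M(n))=O(1)$ implies $M(n)=\Omega(n^t)$.*

*All the lower bounds are witnessed by pairs of the form $(01)^m$, $(01)^{m'}$.*

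*Example 1.* Let $x=(01)^m$ and $y=(01)^{m+1}$. The optimal alignments are those that leave two adjacent positions of $y$ unmatched. Their associated patterns consist of $x$ with $VV$ inserted in one of its $2m+1$ gaps. The operator of [5, Corollary 1] merges these patterns by taking the largest number of variables in each gap, so it returns $4m+2$ variables. The optimum for this pair is $\Theta(\sqrt m)$. This does not contradict the minimality statements of [5], which concern other cost functions.

## 3 Bounds for Lists

### 3.1 Notation and previous definitions

Intervals are intervals of integers, and $x(i)$ is the $i$-th symbol of $x$. An *alignment* of $x$ with $z$ is a strictly increasing partial map from positions of $x$ to positions of $z$ that preserves symbols. Its *cost* is the number of unmatched positions in the two lists. The least cost is $d(x,z)$, and alignments attaining it are *optimal*.

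Suppose $x=x_1\cdots x_r$ and an optimal alignment of $x$ with $z$ is given. We can cut $z=z_1\cdots z_r$ so that each $x_i$ is mapped into $z_i$. Then $\sum_i d(x_i,z_i)=d(x,z)$, and corresponding cut points differ by at most $d(x,z)$. We call this *splitting $z$ along* the factorisation of $x$.

Both bounds rest on the following notion. One should think of $S$ as the positions of the variables of a pattern, and of $Q$ as the positions of a list that have to be matched to variables.

**Definition 3. (Placement)** *Let $S\subseteq\mathbb Z$ and $Q=\{q_1<\dots<q_s\}\subset\mathbb Z$. A placement of $Q$ in $S$ is a sequence of integer shifts $e_1,\dots,e_s$ such that every image $q_i+e_i$ lies in $S$ and, for $i<s$,*
$$0\le e_{i+1}-e_i\le\big|S\cap(q_i+e_i,\ q_{i+1}+e_{i+1})\big| .$$

**(Remark 1)** Translating $Q$ does not affect the existence of a placement, and enlarging $S$ preserves placements.

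**(Remark 2)** Any two shifts of a placement differ by at most $|S|$.

**(Remark 3)** The restriction of a placement to consecutive points of $Q$ is a placement in $S\cap J$, where $J$ is the interval spanned by their images.

### 3.2 A lower bound

Fix $m,t\ge1$, and let $x=(01)^m$ and $y=(01)^{m+t}$, so that $d(x,y)=2t$. Given $Q\subseteq[2,2m+t]$ with $|Q|=t$, let $z_Q$ be the binary list of length $2m+t$ that starts with $0$ and satisfies $z_Q(q)=z_Q(q-1)$ exactly when $q\in Q$. Deleting the positions in $Q$ gives $x$. Inserting the opposite symbol before each of them gives $y$. Hence $z_Q\in I(x,y)$.

**Proposition 2.** *Let $p\in\mathcal L_0$ have $v$ variables. There is a set $S$ with $|S|\le2v+t$ such that, whenever $p$ covers $z_Q$, the set $Q$ has a placement in $S$ with shifts in $[0,v]$.*

*Proof.* We may assume that $p$ covers some $z_Q$. Let $S$ consist of the positions $i$ such that $p(i)=V$, or $p(i-1)=V$, or $p(i-1)$ and $p(i)$ are equal ground symbols. Each position of the last kind produces a distinct pair of equal adjacent symbols in every covered list. There are thus at most $t$ of them, and $|S|\le2v+t$.

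If $p$ covers $z_Q$, let $\psi(q)$ be the position of $p$ that produces the $q$-th symbol. Then $\psi(q)-q$ is the number of erased variables before $\psi(q)$. These shifts lie in $[0,v]$ and satisfy the inequalities of Definition 3. Finally, let $q\in Q$. If the symbols of $p$ at $\psi(q)-1$ and $\psi(q)$ are both ground, then $\psi(q-1)=\psi(q)-1$ and the two symbols are equal. So $\psi(q)\in S$ in every case. ∎

Next, we construct random sets that are unlikely to have a placement in a small set.

**Definition 4. (Hard random set)** *Let $\ell\ge\mu\ge1$ be integers. A random set $Q\subseteq[0,\ell)$ containing $0$ is $(\ell,\mu)$-hard if, for every finite $S\subset\mathbb Z$,*
$$\Pr[\,Q\text{ has a placement in }S\,]\le|S|/\mu .$$

The set $\{0\}$ is $(\ell,1)$-hard for every $\ell$.

Let $Q$ be $(\ell,\mu)$-hard and let $|S|\le\ell$. Call an integer $a$ a *site* of $Q$ if $Q$ has a placement in $S\cap[a\ell,(a+3)\ell)$. Each point of $S$ lies in three of these intervals, so
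$$\mathbb E[\text{number of sites of }Q]\le 3|S|/\mu. \tag{1}$$
Suppose that a translate $X+Q$ has a placement in $S$ with first shift $e$. By Remark 2, its last image exceeds $X+e$ by less than $2\ell$. By Remarks 1 and 3,
$$\lfloor (X+e)/\ell\rfloor\ \text{ is a site of }Q. \tag{2}$$

**Proposition 3.** *Let $j\ge2$ be an integer, $\theta=j/(j-1)$ and $g=\lceil3\ell(3\ell/\mu)^{\theta}\rceil$. If there is an $(\ell,\mu)$-hard set with $s$ elements, then there is a $(2jg,\ell)$-hard set with $js$ elements.*

*Proof.* Take independent copies $Q_1,\dots,Q_j$ of the given set. Let $X_1=0$ and, for $2\le i\le j$, choose $X_i$ independently and uniformly in $[(2i-2)g,(2i-1)g)$. Since $g\ge\ell$, the sets $X_i+Q_i$ lie one after another in $[0,2jg)$. Let $Q'$ be their union.

The required bound is trivial if $|S|>\ell$, so assume $|S|\le\ell$. Suppose that $Q'$ has a placement in $S$, and let $e_i$ be the shift of the point $X_i$. By (2), $a_i=\lfloor(X_i+e_i)/\ell\rfloor$ is a site of $Q_i$. Since $0\le e_i-e_1\le\ell$ and $X_1=0$, we have
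$$(a_i-a_1-2)\ell<X_i<(a_i-a_1+1)\ell .$$
Hence a tuple of sites $(a_1,\dots,a_j)$ leaves at most $3\ell$ values for each of $X_2,\dots,X_j$.

Condition on the $Q_i$, apply the union bound over tuples of sites, and take expectations. By independence and (1), the probability of a placement is at most
$$\Big(\frac{3|S|}{\mu}\Big)^{j}\Big(\frac{3\ell}{g}\Big)^{j-1}\le\Big(\frac{3|S|}{\mu}\Big)^{j}\Big(\frac{\mu}{3\ell}\Big)^{j}=\Big(\frac{|S|}{\ell}\Big)^{j}\le\frac{|S|}{\ell}.\qquad∎$$

**Proposition 4.** *Fix integers $j\ge2$, $h\ge0$ and $k\ge1$, and let*
$$t=kj^h,\qquad \beta=1+\sum_{i=0}^{h}(1-1/j)^i .$$
*There are constants $c,N_0>0$ such that, whenever $M\ge1$ and $N=nM^{-1/k}\ge N_0$,*
$$W(n,2t,M)\ge cN^{1-1/\beta}.$$

*Proof.* Start with the $(\rho,1)$-hard set $\{0\}$, where $\rho$ is a positive integer, and apply Proposition 3 $h$ times. After $i$ steps we have an $(\ell_i,\mu_i)$-hard set with $j^i$ elements. As $\mu_{i+1}=\ell_i$, induction gives
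$$\ell_i/\mu_i=\Theta(\rho^{\theta^i}),\qquad \ell_i=\Theta(\rho^{1+\theta+\dots+\theta^i}).$$
Write $\ell=\ell_h$, $\mu=\mu_h$ and $R=\rho^{\theta^h}$. Then $\ell=\Theta(R^{\beta-1})$ and $\ell^2/\mu=\Theta(R^\beta)$.

Let $g=\lfloor n/(4k)\rfloor$ and $\rho=\lfloor c'N^{1/(\beta\theta^h)}\rfloor$. If $c'$ is a small enough constant and $N_0$ is large enough, then
$$12\,\ell^2/\mu\le gM^{-1/k},\qquad \ell=\Theta(N^{1-1/\beta}). \tag{3}$$
In particular $g\ge12\ell$.

Take independent copies $Q_1,\dots,Q_k$ of the hard set, and independent $X_i$ uniform in $[(2i-1)g,2ig)$. The sets $X_i+Q_i$ lie one after another in $[2,3n/4]$, and their union $Q$ has $t$ elements. Put $m=\lfloor n/2\rfloor-t$. The lists $x=(01)^m$ and $y=(01)^{m+t}$ have length at most $n$, and $2m+t\ge3n/4$ if $N_0$ is large. So $z_Q$ is a random element of $I(x,y)$.

Let $p\in\mathcal L_0$ have $v$ variables, with $2v+t\le\ell$, and let $S$ be given by Proposition 2. If $p$ covers $z_Q$, then $Q$ has a placement in $S$ with shifts in $[0,\ell]$. By (2), each $X_i$ then lies in $[(a_i-1)\ell,(a_i+1)\ell)$ for some site $a_i$ of $Q_i$. By independence, (1) and (3),
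$$\Pr[z_Q\in Set(p)]\le\Big(\frac{3\ell}{\mu}\cdot\frac{2\ell}{g}\Big)^k\le\frac1{2^kM}.$$
Thus $M$ such patterns cannot cover $I(x,y)$. Every db pattern with at most $M$ summands has width greater than $(\ell-t)/2$, and (3) completes the proof. ∎

### 3.3 Patterns for periodic lists

For the upper bound we need sparse sets in which all small sets can be placed with small shifts.

**Definition 5. (Host and admissible exponent)** *Let $t\ge0$ and $D\ge1$ be integers and let $R>0$. A set $S\subseteq\mathbb Z$ is a $(t,D,R)$-host if*

*i) every set of at most $t$ integers has a placement in $S$ with shifts in $[0,D]$;*

*ii) $|S\cap J|\le|J|/R$ for every interval $J$ with $|J|\ge D$.*

*A number $\gamma\ge0$ is admissible for $t$ if for every $R\ge1$ there is a $(t,D,R)$-host with $D=O(R^\gamma)$. We write $\gamma(t)$ for the infimum of the admissible numbers.*

A host remains a host if $D$ is increased or $R$ is decreased. To prove admissibility it is enough to obtain $(t,O(R^\gamma),R/C)$-hosts for a constant $C$, since we may replace $R$ by $CR$.

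**Proposition 5.** *Let $\gamma$ be admissible for $t$. For every $m\ge1$ there is a pattern $P_m\in\{0,V\}^*$ with $O(m^{\gamma/(\gamma+1)})$ variables that covers all binary lists of length $m$ with at most $t$ ones.*

*Proof.* Let $R=m^{1/(\gamma+1)}$ and take a $(t,D,R)$-host $S$ with $D=O(R^\gamma)$. The pattern has length $m+D$. It has variables at the first $D$ positions, at the last $D$ positions and at the positions in $S$, and zeros elsewhere. There are at most $2D+(m+D)/R=O(m^{\gamma/(\gamma+1)})$ variables.

The list $0^m$ is clearly covered. Suppose the ones are at $q_1<\dots<q_s$, and take a placement with shifts $e_1,\dots,e_s\in[0,D]$. Erase the first $e_1$ positions and the last $D-e_s$ positions. For each $i<s$, also erase $e_{i+1}-e_i$ variables strictly between $q_i+e_i$ and $q_{i+1}+e_{i+1}$. Exactly $D$ variables are erased, and exactly $e_i$ of them precede $q_i+e_i$. Replace the variables at the images by $1$ and the remaining variables by $0$. ∎

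**Proposition 6.** *The numbers $0$, $1$ and $3/2$ are admissible for $t=0$, $1$ and $2$, respectively.*

*Proof.* For $t=0$ use the empty set. For $t=1$, the set $r\mathbb Z$ is a $(1,r,r/2)$-host for each integer $r\geq1$.

For $t=2$, let $r\ge2$ and
$$F=\{-ar:1\le a\le r\}\ \cup\ [0,r]\ \cup\ \{r+cr^2:0\le c<r\},$$
$$S=r^2\mathbb Z\ \cup\ r(r+1)\mathbb Z\ \cup\ (F+r^3\mathbb Z).$$
We claim that $S$ is a $(2,2r^3,r^2/10)$-host. Since $|F|=3r$, an interval $J$ with $|J|\ge2r^3$ contains at most $(2+2+6)|J|/r^2$ points of $S$. A single point can be placed in $r^2\mathbb Z$. Consider then $q<q'$, and let $g=q'-q$.

*Case $g\le r$.* Shift both points equally into a copy of $[0,r]$ in $F+r^3\mathbb Z$.

*Case $r<g\le r^3$.* Round $g$ up to a multiple $g'$ of $r$. We can write $g'=(r+cr^2)-(-ar)$ with $1\le a\le r$ and $0\le c<r$. The $r$ points of $[0,r)$ lie strictly between $-ar$ and $r+cr^2$, and $g'-g<r$. So the pair can be placed on any copy of these two points. In this case and the previous one, we choose the copy for which the first shift lies in $[0,r^3)$.

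*Case $g>r^3$.* Choose $e\in[0,r^2)$ with $r^2\mid q+e$, and $e'\in[e,e+r)$ with $r\mid q'+e'$. As $r$ and $r+1$ are coprime, there is $i\in[0,r]$ with $r(r+1)\mid q'+e'+ir^2$. Use the shifts $e+ir^2$ and $e'+ir^2$. They are at most $2r^3$ and differ by less than $r$, and at least $r$ multiples of $r^2$ lie strictly between the images. ∎

For larger $t$, we divide the points into clusters. Only a few clusters can be large, and one common shift moves all of them into regions where the host is denser.

**Proposition 7.** *Let $t\ge1$ and $j\ge2$ be integers, and let $R\ge\kappa\ge1$. Suppose that $S_0$ is a $(\lfloor t/j\rfloor,D,R)$-host and $S_1$ is a $(t,D,R/\kappa)$-host. Then there is a $(t,D',R/(6j+6))$-host with*
$$D'\le2^{j^2+3}\,t\,\kappa^jRD.$$

*Proof.* By Bertrand's postulate there are $j$ distinct primes in $(\kappa,2^j\kappa]$. Let $K$ be their product, and let $U$ be the set of integers divisible by at least one of them. Any $K$ consecutive integers contain at most $jK/\kappa$ elements of $U$. By the Chinese remainder theorem, any set of at most $j$ integers can be translated into $U$ by some $s\in[0,K)$.

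Put $G=2D\lceil R\rceil$, $L=2tG$ and $D'=KL$, which satisfies the stated bound. Call $[aL,(a+1)L)$ *slot $a$*. Let $T$ be the union of the slots $a$ and $a+1$ over all $a\in U$, and define
$$S=\lceil R\rceil\mathbb Z\ \cup\ S_0\ \cup\ (S_1\cap T).$$

We first check condition *ii)*. An interval $[cD',(c+1)D')$ consists of $K$ slots. At most $2jK/\kappa$ of them lie in $T$, and each contains at most $L\kappa/R$ points of $S_1$. The other two parts of $S$ contribute at most $D'/R$ points each. The interval thus contains at most $(2j+2)D'/R$ points of $S$. Any $J$ with $|J|\ge D'$ meets at most $3|J|/D'$ such intervals, which gives *ii)*.

For condition *i)*, let $|Q|\le t$. Cut $Q$ into clusters $Q_1,Q_2,\dots$ wherever consecutive points differ by more than $G$. There are at most $t$ clusters, each of diameter at most $(t-1)G$. Call a cluster *heavy* if it has more than $t/j$ points. There are fewer than $j$ heavy clusters. Let $a_i$ be the slot containing $\min Q_i$, and choose $s\in[0,K)$ such that $a_i+s\in U$ for every heavy $Q_i$.

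Place $Q_i$ in $S_1$ if it is heavy and in $S_0$ otherwise, with shifts in
$$[\,sL+(i-1)D,\ sL+iD\,].$$
This is possible by applying *i)* to a translate of $Q_i$. Since $(t-1)G+tD\le L$, the images of $Q_i$ lie in the slots $a_i+s$ and $a_i+s+1$. For a heavy cluster these slots belong to $T$. By Remarks 1 and 3, every cluster is therefore placed in $S$.

From the last point of one cluster to the first point of the next, the shift increases by an amount in $[0,2D]$. The two images differ by more than $G$, so at least $2D$ multiples of $\lceil R\rceil$ lie strictly between them. Hence the placements combine into a placement of $Q$. Its shifts lie between $0$ and $(K-1)L+tD\le D'$. ∎

**Corollary 1.** *For all integers $t\ge1$, $j\ge2$ and every $\eta\in(0,1]$,*
$$\gamma(t)\le(1+\eta)\big(j/\eta+\log_jt\big).$$

*Proof.* We use induction on $t$, recalling that $\gamma(0)=0$. Write $\gamma_0=\gamma(\lfloor t/j\rfloor)$. Proposition 7 with $\kappa=R$ and $S_1=\mathbb Z$ gives $\gamma(t)\le1+j+\gamma_0$, so $\gamma(t)$ is finite.

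Now take $\kappa=R^{\eta/j}$, and choose $S_0$ and $S_1$ from families of hosts with exponents arbitrarily close to $\gamma_0$ and $\gamma(t)$. Since $R/\kappa=R^{1-\eta/j}$, Proposition 7 gives
$$\gamma(t)\le1+\eta+\max\{\gamma_0,\ (1-\eta/j)\gamma(t)\}.$$
Therefore $\gamma(t)\le\max\{1+\eta+\gamma_0,\ (1+\eta)j/\eta\}$. If $t<j$, then $\gamma_0=0$ and the claim follows. If $t\ge j$, it follows from the induction hypothesis, since $\log_j\lfloor t/j\rfloor\le\log_jt-1$. ∎

### 3.4 Patterns for arbitrary lists

The next result says that, apart from a bounded number of short pieces, an intermediate list can differ from the examples only in periodic regions.

**Proposition 8.** *Let $\delta\ge1$ and $d(x,y)\le\delta$. There are lists $w_1,\dots,w_r$, with $1\le r\le4(\delta+1)^2$, each declared rigid or periodic, such that:*

*i) each periodic $w_i$ is a power $u_i^{m_i}$ with $m_i\geq1$ and $1\le|u_i|\le2\delta$, and if there are periodic lists then $\sum m_i<|x|$;*

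*ii) every $z\in I(x,y)$ can be written as $z=\prod_{i=1}^r g_iz_ig_i'$, where $|g_i|,|g_i'|\le7\delta$, $z_i=w_i$ for rigid $w_i$, and $\sum_id(w_i,z_i)\le\lfloor\delta/2\rfloor$.*

*Proof.* If $x=\lambda$, take the single rigid list $\lambda$. Assume from now on that $x\ne\lambda$.

A *block* of an optimal alignment $B$ of $x$ with $y$ is a maximal interval of matched positions of $x$ on which the offset $B(q)-q$ is constant. There are at most $\delta+1$ blocks and at most $\delta$ unmatched positions, and all offsets lie in $[-\delta,\delta]$. Fix one optimal alignment $A$.

*Step 1: cutting $x$.* Let $J$ be a block of $A$. For each optimal $B$, put $K_B=\{q\in J:B(q)=A(q)\}$. This set is an interval. Indeed, between two of its points $A$ matches every position of both lists, so $B$ must do the same or it could be improved.

Let $J'\subseteq J$ be an interval disjoint from some $K_B$. Cut $J'$ into its intersections with the blocks of $B$ and the single positions unmatched by $B$. This gives at most $2\delta+1$ pieces. On a piece of the first kind, $A$ and $B$ have distinct constant offsets $\alpha$ and $\alpha'$. Let $\pi=|\alpha-\alpha'|\le2\delta$. If $q$ and $q+\pi$ both lie in the piece, then
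$$x(q)=y\big(q+\max\{\alpha,\alpha'\}\big)=y\big(q+\pi+\min\{\alpha,\alpha'\}\big)=x(q+\pi).$$
So the piece has period $\pi$.

If some $K_B$ is empty, apply this to $J'=J$. Otherwise let $s=\max_B\min K_B$ and $s'=\min_B\max K_B$. The part of $J$ before $s$ is disjoint from some $K_B$, and so is the part of the remainder after $s'$. We cut these two parts as above. What is left is $[s,s']$, possibly empty, on which all optimal alignments agree with $A$.

Each block yields at most $4\delta+3$ pieces. Adding the positions unmatched by $A$, we obtain $x=x_1\cdots x_r$ with $r\le4(\delta+1)^2$. Each $x_i$ is of one of these types:

- (a) it lies in a block of $A$, and all optimal alignments agree with $A$ on it;
- (b) it is not of type (a) and has length at most $6\delta$;
- (c) it is not of type (a), has length greater than $6\delta$, lies in a block of $A$ and has a period $\pi\le2\delta$.

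For type (a), let $w_i=x_i$ be rigid. For type (b), let $w_i=\lambda$ be rigid. For type (c), delete $2\delta$ symbols on the left of $x_i$, and between $2\delta$ and $4\delta$ symbols on the right, so that the remaining length is a positive multiple of $\pi$. The result is the periodic list $w_i$. This proves *i)*.

*Step 2: cutting $z$.* Let $z\in I(x,y)$. Take optimal alignments of $x$ with $z$ and of $z$ with $y$. Split $z=\bar z_1\cdots\bar z_r$ along the factorisation of $x$, and then split $y=y_1\cdots y_r$ along that of $z$.

Suppose that $f$ positions of $z$ are matched by neither alignment. The composition of the two alignments then has cost $d(x,z)+d(z,y)-2f=d(x,y)-2f$. Hence $f=0$ and the composition is optimal.

A factor $x_i$ of type (a) is thus mapped to consecutive positions of $y$. Its images in $z$ are consecutive too, since a position between two successive images would be matched by neither alignment. So $\bar z_i=g_iw_ig_i'$ with $|g_i|+|g_i'|\le\delta$. For type (b), we have $|\bar z_i|\le7\delta$ and take $g_i=\bar z_i$.

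For type (c), the alignment $A$ gives an occurrence of $x_i$ in $y$. Its endpoints are within $\delta$ of those of $x_i$ in $x$, and so are the endpoints of $y_i$. Consequently, both $x_i$ and $y_i$ consist of $w_i$ with at most $6\delta$ further symbols on each side. If $d(x,z)\le d(z,y)$, split $\bar z_i$ along this three-part factorisation of $x_i$. Otherwise split it along that of $y_i$. We obtain $\bar z_i=g_iz_ig_i'$ with $|g_i|,|g_i'|\le7\delta$, and
$$\sum_id(w_i,z_i)\le\min\{d(x,z),d(z,y)\}\le\lfloor\delta/2\rfloor .\qquad∎$$

**Proposition 9.** *Fix integers $\delta\ge1$ and $b\ge0$. Let $t=\lfloor\delta/2\rfloor$ and $t'=\lfloor t/(b+1)\rfloor$. If $\gamma$ is admissible for $t'$, then*
$$W(n,\delta,n^b)=O(n^{\gamma/(\gamma+1)}).$$

*Proof.* Let $x,y$ have length at most $n$ and distance at most $\delta$, and apply Proposition 8. Call the copies of $u_i$ in the periodic lists $w_i$ *cells*. There are at most $n-1$ cells.

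For each set $F$ of at most $b$ cells, we define a pattern
$$p_F=\prod_{i=1}^rV^{7\delta}\,p_i\,V^{7\delta}.$$
If $w_i$ is rigid, then $p_i=w_i$. If $w_i$ is periodic, we obtain $p_i$ from it as follows. Each cell in $F$ is replaced by $V^{3\delta}$. Each maximal run of $m$ other cells is replaced by the pattern $P_m$ of Proposition 5 for $t'$, with $u_i$ substituted for $0$ and $V^{3\delta}$ for $V$. This last pattern covers every list obtained from $u_i^m$ by replacing at most $t'$ cells by lists of length at most $3\delta$.

There are at most $r+b$ runs, so $p_F$ has $O(n^{\gamma/(\gamma+1)})$ variables. There are at most $n^b$ choices of $F$. It remains to show that $\sum_Fp_F$ is db.

Write $z\in I(x,y)$ as in Proposition 8, and split each $z_i$ with $w_i$ periodic along the cells of $w_i$. At most $t$ cells are changed in total, each into a list of length at most $2\delta+t\le3\delta$. Reading from left to right, put every $(t'+1)$-th changed cell in $F$. Then $|F|\le t/(t'+1)<b+1$, and each run of the other cells contains at most $t'$ changed cells. Hence $p_F$ covers $z$. ∎

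### 3.5 Single and multiple list pattern languages

*Proof of Theorem 1.* The function $W$ is nondecreasing in $\delta$.

*Part 1.* Apply Proposition 4 with $M=k=1$ and $j=2$. For $h=0$ we get $t=1$ and $\beta=2$. For $h=1$ we get $t=2$ and $\beta=5/2$. These give the exponents $1/2$ and $3/5$. Propositions 6 and 9 with $b=0$ give the same exponents from above.

*Part 2.* Let $\Lambda=\log\tau/\log\log\tau$. All $o(1)$ terms below depend only on $\tau$ and tend to zero as $\tau$ grows.

For the lower bound, take $j=\lceil\log\tau\rceil$ and $k=(b+1)j$, and let $h$ be the largest integer with $2j^{h+1}\le\tau$. Then $2kj^h\le\delta$, $h=(1+o(1))\Lambda$ and $h/j=o(1)$. Therefore
$$\beta\ge(h+1)(1-h/j)=(1-o(1))\Lambda .$$
With $M=n^b$ we have $N=n^{1-b/k}\ge n^{1-1/j}$. Proposition 4 gives a lower bound $\Omega(n^{\sigma})$, where
$$\sigma=(1-1/j)(1-1/\beta)\ge1-(1+o(1))/\Lambda .$$

For the upper bound, note that $1\le t'\le\tau$ in Proposition 9 once $\tau\geq4$. Apply Corollary 1 with $\eta=1/\log\log\tau$ and $j=\lfloor\log\tau/(\log\log\tau)^3\rfloor$. Then $j/\eta=o(\Lambda)$ and $\log_j\tau=(1+o(1))\Lambda$, so $\gamma(t')\le(1+o(1))\Lambda$. Using the admissible number $\gamma(t')+1$ in Proposition 9 gives the upper bound $O(n^{1-(1-o(1))/\Lambda})$.

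Choose $\tau_0$ so that the two final $o(1)$ terms are below $\varepsilon/2$ in absolute value. The constant factors are then absorbed for large $n$.

*Part 3.* For $b=t$ we have $t'=0$, and Propositions 6 and 9 give width $O(1)$. Conversely, apply Proposition 4 with $h=0$ and $k=t$. It gives $W(n,\delta,M)\ge c\,(nM^{-1/t})^{1/2}$ whenever $nM^{-1/t}\ge N_0$. Bounded width thus forces $nM^{-1/t}=O(1)$, that is, $M=\Omega(n^t)$. ∎

Finally, the upper bounds for $\mathcal L_0$ extend to more than two examples.

**Corollary 2.** *Let $E$ be a set of lists of length at most $n$. Let $\nu$ be a nerve of $E$ with $s\ge1$ edges, each joining lists at distance at most $\delta$. Then $E$ has a db pattern in $\mathcal L_0$ with respect to $\nu$ that has at most $s\,W(n,\delta,1)$ variables.*

*Proof.* Suppose that $p,p'\in\mathcal L_0$ cover a common list $x$. Each of them is obtained from $x$ by turning some positions into variables and inserting further variables. Performing both sets of changes gives a pattern that covers $Set(p)\cup Set(p')$ and has at most $wd(p)+wd(p')$ variables. Since $\nu$ is connected, we can order its edges so that each edge after the first shares a vertex with an earlier one. Merge db patterns of the edges in this order. ∎

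## 4 Conclusions and Future Work

We have measured what it costs to make a list pattern consistent with the insertion–deletion distance. For any fixed distance $\delta\geq2$, there are pairs of lists for which every distance-based pattern in $\mathcal L_0$ covers lists polynomially far from both. The exponent tends to 1 as $\delta$ grows, and we have found the rate of convergence. In $\mathcal L_1$, over-generalisation stays bounded for all such pairs only if order $n^{\lfloor\delta/2\rfloor}$ summands are allowed.

This bears on the proposal in [5] to move to richer families of regular languages. Restricting variables to subsets of the alphabet, or forbidding some of them to be erased, cannot reduce the number of variables below our bounds. Replacing such variables by ordinary ones only enlarges the covered set, so Proposition 4 still applies. It would be interesting to find the simplest pattern language with short descriptions and bounded over-generalisation.

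Two quantitative questions remain open. We have not determined the exact exponent of $W(n,\delta,1)$ for any individual $\delta\ge6$. We have also kept $\delta$ fixed while $n$ grows, and the case in which both grow together requires control of the constants in Propositions 4 and 7.
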